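\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\salt}{\mathrm{SALT}}

\title{Lookahead without Tuning the Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $H$-step lookahead policy plans in a learned model and scores the end of each plan with a learned value function. Sikchi, Zhou and Held bounded its loss in terms of the largest total variation error of the model and the largest error of the value function. The horizon that balances these errors is unknown to the agent, and it can differ between states. We give a controller, Shortest Adequate Lookahead with Testing (SALT), that is told nothing about either error. Up to a constant factor, it satisfies their bound \emph{at the best horizon for each state}, counting only the errors reachable from that state. With discount factor $\gamma$, the factor is at most $370$ when $\gamma^H\ge 1/2$, and it tends to $5/2$ as $H(1-\gamma)\to0$. For Lipschitz models with Wasserstein error, we prove that the bound at the best horizon is exactly the minimax loss over all controllers. We also give an MDP on which every fixed horizon loses $\Omega(\sqrt H)$ times as much as SALT.
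\end{abstract}

\section{Introduction}

Many reinforcement learning agents for continuous control act by optimizing a short trajectory in a model, with a learned value function standing in for the rest of the future~\cite{polo,loop,tdmpc}. A longer plan depends less on the value function and more on the model. Theorem~1 of Sikchi, Zhou and Held~\cite{loop} quantifies this. Let the model have total variation error at most $\epsilon_m$ and the value function have error at most $\epsilon_v$. Let rewards lie in $[0,R_{\max}]$ and value estimates in $[0,V_{\max}]$. Then exact $H$-step planning loses at most
\begin{equation}\label{eq:loop}
\frac{2}{1-\gamma^H}\big[C(\epsilon_m,H,\gamma)+\gamma^H\epsilon_v\big],\qquad
C(\epsilon_m,H,\gamma)=\epsilon_m\Big(R_{\max}\sum_{t=0}^{H-1}t\gamma^t+H\gamma^HV_{\max}\Big).
\end{equation}

Three things limit this guarantee. Choosing $H$ well requires knowing the errors. The errors are maxima over the whole state space, so nothing is gained when the model is good in the places where the value function is bad. Finally, if the true dynamics are deterministic and the model is Gaussian, the total variation error equals one however accurate the predictions are.

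This paper makes three contributions. \textbf{First}, we construct a controller for which $H$ is only a cap on the planning depth. Its guarantee replaces \eqref{eq:loop} by a maximum over states of a \emph{minimum over horizons} of a local bound, up to a constant factor (Theorem~\ref{thm:main}). The model enters only through its errors on the value functions that the planner computes. \textbf{Second}, we show that for Lipschitz models with Wasserstein error the tradeoff cannot be avoided. The minimum of the bound over horizons is the exact minimax loss, even for controllers that know the error levels and have unlimited computation (Theorem~\ref{thm:minimax}). \textbf{Third}, we separate the new controller from every fixed horizon in actual loss (Proposition~\ref{prop:sep}).

\section{Related Work}

\textbf{Bounds for lookahead policies} Singh and Yee~\cite{singh} treat the one-step greedy policy. The factor $1/(1-\gamma^H)$ appears for periodic policies in~\cite{scherrer} and for lookahead with an exact model in~\cite{polo}. Model error is included in~\cite{efroni,loop,bhardwaj}, and Lin et al.~\cite{lin} carry \eqref{eq:loop} over to critics produced by approximate policy iteration. These bounds concern a prescribed horizon and uniform errors. Lobel and Parr~\cite{lobel} give the tight simulation lemma for total variation. In control, the effect of the horizon under model mismatch is analyzed for linear-quadratic systems in~\cite{shi} and for discounted nonlinear problems in~\cite{moldenhauer}. We take the Lipschitz--Wasserstein setting from Asadi et al.~\cite{asadi}. Measuring a model on the iterates of value iteration follows Farahmand~\cite{farahmand}.

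\textbf{Choosing the horizon} Jiang et al.~\cite{jiang} show that shorter planning can help with an estimated model. Bhardwaj et al.~\cite{bhardwaj} observe that unknown errors prevent setting the horizon optimally, and they blend horizons according to a schedule. Depths have also been adapted using ensemble uncertainty, learned model errors and Bellman residuals~\cite{steve,xiao,lu}, and with a known model in~\cite{rosenberg,grune}. Cheng et al.~\cite{adarep} adapt how long a cached plan is reused. We know of no earlier controller proved to match the best-horizon form of \eqref{eq:loop} with both errors unknown.

\textbf{Model selection} Our controller compares a candidate with all more conservative candidates. This is the principle of Lepski's method~\cite{lepski}, used for off-policy evaluation in~\cite{slope}. Dropping a candidate once it exceeds its claimed loss is familiar from regret balancing~\cite{pacchiano}. The additional difficulty here is that there is only one discounted trajectory, and its return can fluctuate by much more than the loss we want to guarantee.

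\section{Preliminaries}

Consider an MDP with states $\mathcal S$, actions $\mathcal A$, transition kernel $M$, bounded reward $r$ and discount $\gamma\in(0,1)$. To avoid measurability questions, $\mathcal S$ is countable and $\mathcal A$ is finite. No bound depends on their sizes. Write $Mf(s,a)=\E_{s'\sim M(\cdot|s,a)}f(s')$. The optimal value functions are $V^*$ and $Q^*$. For a possibly history-dependent policy $\pi$, let
\[
\Loss(\pi)=\sup_s\,[V^*(s)-V^\pi(s)].
\]
This bounds $J^{\pi^*}-J^\pi$ for every initial distribution.

\textbf{Planning:} From a bounded value estimate $V_0=\hat V$, a planner computes bounded functions $Q_1,\dots,Q_H$. We set $V_k=\max_aQ_k(\cdot,a)$ and let $\pi_k$ be greedy for $Q_k$. \emph{Exact planning} in a model $\hat M$ means $Q_k=r+\gamma\hat MV_{k-1}$. The \emph{backup error} at depth $k$ is
\[
\xi_k=Q_k-r-\gamma MV_{k-1}.
\]
Under exact planning, $\xi_k=\gamma(\hat M-M)V_{k-1}$. In general, $\xi_k$ also includes errors from learned rewards and inexact optimization.

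\textbf{Fixed horizons:} The policy $\pi^{(h)}$ applies $\pi_h,\pi_{h-1},\dots,\pi_1$ and then repeats. It therefore executes an $h$-step feedback plan to its end. This is the policy analyzed in the proof of \eqref{eq:loop}~\cite[Appendix A.1]{loop}. That theorem also allows an optimization error $\epsilon_p$ per plan. We account for optimization error per backup instead, and make all comparisons at $\epsilon_p=0$.

\section{Lookahead with Unknown Model and Value Errors}

We start from the known guarantee, written in terms of backup errors.

\begin{lemma}[after Sikchi et al.~\cite{loop}]\label{lem:fixed}
Suppose $|\hat V-V^*|\le\epsilon_v$ and $|\xi_k|\le e_k$ everywhere. Then
\begin{equation}\label{eq:ell}
\Loss(\pi^{(h)})\le\ell_h:=\frac{2}{1-\gamma^h}\big[C_h+\gamma^h\epsilon_v\big],\qquad C_h=\sum_{k=1}^h\gamma^{h-k}e_k.
\end{equation}
\end{lemma}

Our main result uses a local form of $\ell_h$. Let $\mathcal R_h(s)$ be the set of states reachable from $s$ in at most $h$ steps of the true dynamics, including $s$. Define
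\begin{align*}
\epsilon_h(s)&=\sup_{x\in\mathcal R_h(s)}|\hat V(x)-V^*(x)|,&
e_{k,h}(s)&=\max_{l\le k}\ \sup_{x\in\mathcal R_h(s),\,a}|\xi_l(x,a)|,\\
C_h(s)&=\sum_{k=1}^h\gamma^{h-k}e_{k,h}(s),&
\ell_h(s)&=\frac{2}{1-\gamma^h}\big[C_h(s)+\gamma^h\epsilon_h(s)\big].
\end{align*}
If the bounds $e_k$ in Lemma~\ref{lem:fixed} are nondecreasing in $k$, then $\ell_h(s)\le\ell_h$ for every $s$.

The controller $\salt_\delta$ is defined in Section~\ref{sec:salt}. It uses only $\gamma$, $H$, a number $\delta\in(0,1]$, and the values of $\hat V,Q_1,\dots,Q_H$ at the states it visits.

\begin{theorem}[Best horizon at every state]\label{thm:main}
For every $\delta\in(0,1]$ and every map $h:\mathcal S\to\{1,\dots,H\}$,
\begin{equation}\label{eq:main}
\Loss(\salt_\delta)\le\Big(2(1+\delta)^3+\frac12\Big)\sup_s\ell_{h(s)}(s)
+\frac{700}{\delta^5}\,\sup_s\big[C_{h(s)}(s)+\epsilon_{h(s)}(s)\big].
\end{equation}
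In particular,
\begin{equation}\label{eq:oracle}
\Loss(\salt_\delta)\le c\,\sup_s\,\min_{h\le H}\,\ell_h(s).
\end{equation}
Here $c=370$ if $\delta=1$ and $\gamma^H\ge1/2$. If $H(1-\gamma)\le1/2$ and $\delta=(H(1-\gamma))^{1/6}$, then $c=5/2+O(\delta)$, with an absolute implied constant.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:main}. Lemma~\ref{lem:fixed} is proved in Appendix~\ref{ap:fixed}.
\end{proof}

The theorem assumes no regularity of the model. The following setting makes the backup errors explicit. Here $W_1$ is the Wasserstein distance for a metric $d$ on $\mathcal S$.

\begin{assumption}\label{as:lip}
Planning is exact and $|\hat V-V^*|\le\epsilon_v$. Each $r(\cdot,a)$ is $L_r$-Lipschitz and $\hat V$ is $L_v$-Lipschitz. For all $s,s',a$,
\[
W_1\big(\hat M(\cdot|s,a),\hat M(\cdot|s',a)\big)\le K\,d(s,s'),\qquad
W_1\big(M(\cdot|s,a),\hat M(\cdot|s,a)\big)\le\epsilon_m.
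\]
The constants satisfy $\Delta:=L_r+\gamma KL_v-L_v\ge0$.
\end{assumption}

By induction, $V_k$ is $\Lambda_k$-Lipschitz, where $\Lambda_0=L_v$ and $\Lambda_{k+1}=L_r+\gamma K\Lambda_k$. That is, $\Lambda_k=L_v+\Delta\sum_{l<k}(\gamma K)^l$. We may therefore take the nondecreasing bounds $e_k=\gamma\epsilon_m\Lambda_{k-1}$. Collecting powers of $\gamma$ gives
\begin{equation}\label{eq:C}
C_h=\epsilon_m\sum_{i=0}^{h-1}\gamma^i\Big(\gamma L_v+\Delta\sum_{l=0}^{i-1}K^l\Big).
\end{equation}

\begin{theorem}[Exact minimax loss]\label{thm:minimax}
Fix $\gamma\in(0,1)$, $K,L_r>0$ and $L_v,\epsilon_m,\epsilon_v\ge0$ with $\Delta\ge0$. Consider all randomized, history-dependent controllers that are given these constants and the entire instance except $M$. Then
\[
\inf_{\text{controllers}}\ \sup_{\text{instances satisfying Assumption~\ref{as:lip}}}\Loss\;=\;\ell^*:=\inf_{h\ge1}\ell_h,
\]
where $\ell_h$ is given by \eqref{eq:ell} and \eqref{eq:C}. The lower bound holds for finite instances in which $M$ and $\hat M$ are deterministic.
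\end{theorem}

\begin{corollary}\label{cor:rates}
Let $K\ge1$ and $L_r,\epsilon_m,\epsilon_v>0$. The limit $\lambda=\lim_{\gamma\to1}(1-\gamma)\ell^*$ exists. As $\epsilon_m\to0$ with the other constants fixed,
\[
\lambda\sim\sqrt{8L_r\,\epsilon_m\epsilon_v}\quad\text{if }K=1,\qquad\qquad
\lambda\sim\frac{2\epsilon_v\ln K}{\ln(1/\epsilon_m)}\quad\text{if }K>1.
\]
\end{corollary}
\begin{proof}
Both statements are proved in Appendix~\ref{ap:minimax}.
\end{proof}

\textbf{SALT vs.\ $H$-step lookahead:} Under the discrete metric, $W_1$ is total variation. The hypotheses of \eqref{eq:loop} then give Assumption~\ref{as:lip} with $K=1$, $L_r=R_{\max}$ and $L_v=V_{\max}$. The condition $\Delta\ge0$ reads $V_{\max}\le R_{\max}/(1-\gamma)$, and clipping $\hat V$ enforces it without increasing $\epsilon_v$. Formula \eqref{eq:C} becomes $C(\epsilon_m,h,\gamma)$, so \eqref{eq:loop} is $\ell_H$. We have
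\[
\sup_s\min_{h\le H}\ell_h(s)\ \le\ \min_{h\le H}\ell_h\ \le\ \ell_H.
\]
Both ratios can be arbitrarily large: Section~\ref{sec:example} shows this for the first, and \eqref{eq:C} with $\epsilon_v=0$ for the second. The price is the constant $c$. When the errors are uniform and $H$ happens to be the best horizon, \eqref{eq:loop} is smaller by that factor.

\textbf{SALT vs.\ arbitrary controllers:} Suppose a horizon attaining $\ell^*$ is at most $H$. Then SALT is within the factor $c$ of the minimax loss, without knowing the metric or any constant in Assumption~\ref{as:lip}. Corollary~\ref{cor:rates} describes the tradeoff itself. For nonexpansive models, the loss per step scales as the geometric mean of the two errors. For expansive models, squaring the model error only halves the worst-case loss, whatever controller is used. The supremum in Theorem~\ref{thm:minimax} includes the choice of metric, so we do not claim exactness for the discrete metric alone.

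\section{Shortest Adequate Lookahead with Testing}\label{sec:salt}

SALT maintains a family of planners indexed by $j\in\mathbb Z$. Planner $j$ has tolerance $B_j=(1+\delta)^{2j}$, which is a guess at the achievable loss. One planner is in control at a time, and those with larger tolerances test its actions.

\subsection{Planning to the shortest adequate depth}

Every planner observes the actual trajectory and divides time into its own blocks. Planner $j$ keeps a counter $n^j_t$ of the steps left in its block, starting from $n^j_0=0$. If $n^j_t\ge1$, its depth at time $t$ is $k^j_t=n^j_t$. If $n^j_t=0$, it opens a block whose length $k^j_t$ is the smallest $k\in\{1,\dots,H\}$ with
\begin{equation}\label{eq:adequate}
|V_k(s_t)-\hat V(s_t)|\le(1-\gamma^k)B_j,
\end{equation}
or $H$ if there is no such $k$. In both cases $n^j_{t+1}=k^j_t-1$. The planner \emph{recommends} the action $\pi_{k^j_t}(s_t)$, and assigns to each action $a$ the \emph{charge}
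\begin{equation}\label{eq:charge}
c^j_t(a)=V_{n^j_t}(s_t)-Q_{k^j_t}(s_t,a).
\end{equation}

Once $B_j$ is large enough, the best horizon at $s_t$ satisfies \eqref{eq:adequate}. Planner $j$ then never looks deeper than that horizon, and so avoids the depths at which the model is unreliable. A planner whose tolerance is too small may look too deep and be misled.

\subsection{Testing the planner in control}

SALT plays $\pi_1$ until the first time that $V_1(s_t)\ne\hat V(s_t)$. We call this the opening phase. It then gives control to the largest index $i$ with $B_i\le|V_1(s_t)-\hat V(s_t)|$.

Suppose planner $i$ has been in control since time $\tau$ and recommends $a$ at time $t$. The action is executed if, for every $j>i$,
\begin{equation}\label{eq:test}
\sum_{u=\tau}^{t-1}\gamma^uc^j_u(a_u)+\gamma^tc^j_t(a)\ \le\ (2+\delta)B_j(\gamma^\tau-\gamma^{t+1})+\delta^2\sqrt{B_iB_j}.
\end{equation}
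Otherwise control passes to planner $i+1$, the time $\tau$ is reset to $t$, and the new recommendation is tested. Charges are uniformly bounded, so some recommendation is accepted after finitely many such steps. Appendix~\ref{ap:alg} gives pseudocode.

Up to backup error, a charge is the negative of a reward shaped by a time-varying potential, in the sense of~\cite{ng}. For a planner with enough tolerance, the accumulated charges therefore estimate the true loss. They are also nonnegative apart from the residuals controlled by \eqref{eq:adequate}. This second property makes them concentrate at the scale of the errors, however noisy the returns are.

\section{A Separating Example}\label{sec:example}

\begin{proposition}\label{prop:sep}
For each $H$ there are finite deterministic instances with exact planning, indexed by $\gamma$, such that
\[
\liminf_{\gamma\to1}\,(1-\gamma)\min_{h\le H}\Loss(\pi^{(h)})\ge\frac{\sqrt H}{2},
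\qquad
\limsup_{\gamma\to1}\,(1-\gamma)\Loss(\salt_\delta)\le5,
\]
where $\delta=(H(1-\gamma))^{1/6}$. The first bound also holds for the policies $\pi_h$, which replan at every step.
\end{proposition}
\begin{proof}
Take the disjoint union of the following two components for each $h\le H$.

\textbf{Exact values, wrong model:} The states are $0$ and $1$, and the actions are \emph{stay} and \emph{invest}. The reward in state $s$ is $s$, minus a fee of $h/2$ for investing. Every true transition leads to $0$, so $V^*(s)=s$. Let $\hat V=V^*$. In the model, staying preserves the state and investing leads to $1$.

Investing at $0$ has $Q_k$-value $I_k=\sum_{i=1}^k\gamma^i-h/2$. By induction $V_k(0)=\max(0,I_k)$, and investing is strictly preferred whenever $I_k>0$. For $\gamma$ near one, this holds for all $k>h/2$. Hence $\pi^{(h)}$ and $\pi_h$ pay the fee on at least half of the steps, and their limiting normalized loss is at least $h/4$. On this component, $\ell_1(s)\le2/(1-\gamma)$.

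\textbf{Exact model, wrong values:} From a state $o$, one action starts an $h$-step path back to $o$. The other starts an $h$-step path to an absorbing state $z$ of value $v=H/(1-\gamma^h)$. Rewards outside $z$ are zero, so $V^*(o)=\gamma^hv=v-H$. Let $\hat V$ exchange the values of $o$ and $z$ and be exact elsewhere.

Both $\pi^{(h)}$ and $\pi_h$ cycle forever, with limiting normalized loss $H/h$. On this component, $\ell_H(s)\le2H\gamma^H/(1-\gamma^H)\le2/(1-\gamma)$.

The first claim follows from $\max(h/4,H/h)\ge\sqrt H/2$, and the second from \eqref{eq:oracle}.
\end{proof}

\section{Conclusion}

The horizon in the bound of Sikchi et al.\ can be optimized state by state, along a single trajectory and without knowledge of the errors, at a constant-factor cost. Under Wasserstein model error, the optimized bound is the best that any controller can guarantee. We have not determined the smallest possible constant in \eqref{eq:oracle}. For horizons far beyond $1/(1-\gamma)$, the second term of \eqref{eq:main} can dominate, and we do not know whether it can be removed there. The results are theoretical, and SALT has not been evaluated with learned networks.

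\begin{thebibliography}{99}\small
\bibitem{polo} K. Lowrey, A. Rajeswaran, S. Kakade, E. Todorov, I. Mordatch. Plan online, learn offline: Efficient learning and exploration via model-based control. ICLR, 2019.
\bibitem{loop} H. Sikchi, W. Zhou, D. Held. Learning off-policy with online planning. CoRL, 2021. arXiv:2008.10066.
\bibitem{tdmpc} N. Hansen, X. Wang, H. Su. Temporal difference learning for model predictive control. ICML, 2022.
\bibitem{singh} S. Singh, R. Yee. An upper bound on the loss from approximate optimal-value functions. Machine Learning 16, 1994.
\bibitem{scherrer} B. Scherrer, B. Lesner. On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. NeurIPS, 2012.
\bibitem{efroni} Y. Efroni, M. Ghavamzadeh, S. Mannor. Online planning with lookahead policies. NeurIPS, 2020.
\bibitem{bhardwaj} M. Bhardwaj, S. Choudhury, B. Boots. Blending MPC \& value function approximation for efficient reinforcement learning. ICLR, 2021.
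\bibitem{lin} H. Lin, P. Wang, J. Schneider, G. Shi. TD-M(PC)$^2$: Improving temporal difference MPC through policy constraint. arXiv:2502.03550.
\bibitem{lobel} S. Lobel, R. Parr. An optimal tightness bound for the simulation lemma. arXiv:2406.16249.
\bibitem{shi} S. Shi, A. Tsiamis, B. De Schutter. Suboptimality analysis of receding horizon quadratic control with unknown linear systems and its applications in learning-based control. arXiv:2301.07876.
\bibitem{moldenhauer} R. Moldenhauer, K. Worthmann, R. Postoyan, D. Ne\v{s}i\'c, M. Granzotto. Discounted MPC and infinite-horizon optimal control under plant-model mismatch: Stability and suboptimality. arXiv:2604.08521.
\bibitem{asadi} K. Asadi, D. Misra, M. Littman. Lipschitz continuity in model-based reinforcement learning. ICML, 2018.
\bibitem{farahmand} A. Farahmand. Iterative value-aware model learning. NeurIPS, 2018.
\bibitem{jiang} N. Jiang, A. Kulesza, S. Singh, R. Lewis. The dependence of effective planning horizon on model accuracy. AAMAS, 2015.
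\bibitem{steve} J. Buckman, D. Hafner, G. Tucker, E. Brevdo, H. Lee. Sample-efficient reinforcement learning with stochastic ensemble value expansion. NeurIPS, 2018.
\bibitem{xiao} C. Xiao, Y. Wu, C. Ma, D. Schuurmans, M. M\"uller. Learning to combat compounding-error in model-based reinforcement learning. arXiv preprint, 2019.
\bibitem{lu} K. Lu, I. Mordatch, P. Abbeel. Adaptive online planning for continual lifelong learning. arXiv:1912.01188.
\bibitem{rosenberg} A. Rosenberg, A. Hallak, S. Mannor, G. Chechik, G. Dalal. Planning and learning with adaptive lookahead. AAAI, 2023.
\bibitem{grune} L. Gr\"une, J. Pannek. Nonlinear Model Predictive Control: Theory and Algorithms. Springer, second edition, 2017.
\bibitem{adarep} Y. Cheng et al. AdaReP: Adaptive re-planning under model mismatch for neural world-model predictive control. arXiv:2606.23079.
\bibitem{lepski} O. Lepski. On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl. 35, 1990.
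\bibitem{slope} Y. Su, P. Srinath, A. Krishnamurthy. Adaptive estimator selection for off-policy evaluation. ICML, 2020.
\bibitem{pacchiano} A. Pacchiano, C. Dann, C. Gentile, P. Bartlett. Regret bound balancing and elimination for model selection in bandits and RL. arXiv preprint, 2020.
\bibitem{ng} A. Ng, D. Harada, S. Russell. Policy invariance under reward transformations: Theory and application to reward shaping. ICML, 1999.
\bibitem{khas} R. Khas'minskii. On positive solutions of the equation $\mathfrak Au+Vu=0$. Theory Probab. Appl. 4, 1959.
\end{thebibliography}

\appendix
\section{Theory}

\subsection{Lookahead with a fixed horizon}\label{ap:fixed}

\begin{proof}[Proof of Lemma~\ref{lem:fixed}]
We have
\begin{equation}\label{eq:rec}
Q_k-Q^*=\xi_k+\gamma M(V_{k-1}-V^*).
\end{equation}
Induction gives $|V_h-V^*|\le C_h+\gamma^h\epsilon_v$. Let $U=V^{\pi^{(h)}}$. Unrolling $V_k(s)=Q_k(s,\pi_k(s))$ for $k=h,\dots,1$ along the true dynamics gives
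\[
V_h-U\le C_h+\gamma^h\sup(\hat V-U)\le C_h+\gamma^h\big(\epsilon_v+\Loss(\pi^{(h)})\big).
\]
Adding the two bounds yields $(1-\gamma^h)\Loss(\pi^{(h)})\le2C_h+2\gamma^h\epsilon_v$.
\end{proof}

\subsection{Lookahead with an adaptive horizon}\label{ap:main}

We first show that planners with enough tolerance measure the loss of any policy accurately. We then show that such planners rarely reject one another, and combine the two facts.

Fix the map $h(\cdot)$ and an initial state. Put
\[
\sigma=2\sup_s\big[C_{h(s)}(s)+\epsilon_{h(s)}(s)\big],\qquad
L=2\sup_s\frac{C_{h(s)}(s)+\epsilon_{h(s)}(s)}{1-\gamma^{h(s)}}.
\]
Then
\begin{equation}\label{eq:L}
\sigma\le L\le\sup_s\ell_{h(s)}(s)+\sigma.
\end{equation}
If $\sigma=0$, then $Q_1=Q^*$ and $V_1=\hat V=V^*$. SALT then plays the optimal policy $\pi_1$ forever. So assume $\sigma>0$. Let $p$ be the smallest index with $B_p\ge L$, so that $B_p\le(1+\delta)^2L$. Call planner $j$ \emph{reliable} if $j\ge p$.

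All policies in this subsection are deterministic functions of the state history. Let $\F_t$ be generated by $s_0,\dots,s_t$, and set $\gamma^\infty=0$. Write $c^j_t=c^j_t(a_t)$ and $g_t=V^*(s_t)-Q^*(s_t,a_t)\ge0$. By telescoping,
\begin{equation}\label{eq:pd}
V^*(s_0)-V^\pi(s_0)=\E\sum_{t\ge0}\gamma^tg_t.
\end{equation}

\begin{lemma}[Blocks of a reliable planner]\label{lem:block}
Suppose a reliable planner $j$ opens a block of length $k$ at time $t$ in state $s$. Under any policy, the following hold almost surely.
\begin{enumerate}
\item[(a)] $|V_k(s)-\hat V(s)|\le\min\{\sigma,(1-\gamma^k)B_j\}$.
\item[(b)] $|(V_{n^j_u}-V^*)(s_u)|\le\sigma/2$ at every time $u$ in the block.
\item[(c)] $\sum_{u=t}^{t+k-1}\gamma^u|\xi_{k^j_u}(s_u,a_u)|\le\frac12\gamma^t\min\{\sigma,(1-\gamma^k)L\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $h=h(s)$ and $C'_n=\sum_{l=1}^n\gamma^{n-l}e_{l,h}(s)$ for $0\le n\le h$. For $n\ge1$, the number $(1-\gamma)C'_n/(1-\gamma^n)$ is the average of $e_{1,h}(s),\dots,e_{n,h}(s)$ with weights proportional to $\gamma^{-l}$. These errors are nondecreasing, so the average is nondecreasing in $n$. Therefore
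\begin{equation}\label{eq:Cprime}
C'_n\le C_h(s)\le\sigma/2,\qquad C'_n\le(1-\gamma^n)L/2.
\end{equation}
By \eqref{eq:rec} and induction on $n$, for $x\in\mathcal R_i(s)$ and $i+n\le h$,
\begin{equation}\label{eq:localV}
|V_n(x)-V^*(x)|\le C'_n+\gamma^n\epsilon_h(s)\le\sigma/2.
\end{equation}
In particular, for every $n\le h$,
\begin{equation}\label{eq:res}
|V_n(s)-\hat V(s)|\le C_h(s)+2\epsilon_h(s)\le\min\{\sigma,(1-\gamma^h)L\}.
\end{equation}
Since $B_j\ge L$, the depth $h$ satisfies \eqref{eq:adequate}. Hence $k\le h$, and $k$ satisfies \eqref{eq:adequate} as well. Together with \eqref{eq:res}, this gives (a).

Claim (b) is \eqref{eq:localV}, applied with $(i,n)=(0,0)$ at time $t$ and with $(i,n)=(u-t,k-u+t)$ afterwards. The sum in (c) is at most $\gamma^tC'_k$, so (c) follows from \eqref{eq:Cprime}.
\end{proof}

\begin{lemma}[Charges measure loss]\label{lem:charge}
Let $j$ be reliable and let $u\le v\le\infty$ be stopping times. Under any policy, on the event $\{u<\infty\}$,
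\begin{align}
\Big|\E\Big[\sum_{t=u}^{v-1}\gamma^t(c^j_t-g_t)\,\Big|\,\F_u\Big]\Big|&\le2\sigma+\frac L2\,\E[\gamma^u-\gamma^v\mid\F_u],\label{eq:cal}\\
\sum_{t=u}^{v-1}\gamma^tc^j_t&\ge-\sigma-B_j(\gamma^u-\gamma^v).\label{eq:low}
\end{align}
If the recommendations of planner $j$ are followed throughout $[u,v)$, then also
\begin{equation}\label{eq:follow}
\E\Big[\sum_{t=u}^{v-1}\gamma^tg_t\,\Big|\,\F_u\Big]\le3\sigma+\Big(B_j+\frac L2\Big)\E[\gamma^u-\gamma^v\mid\F_u].
\end{equation}
\end{lemma}
\begin{proof}
Of the blocks opened during $[u,v)$, all but possibly the last are contained in $[u,v)$. Write $t$ and $k$ for their opening times and lengths. For any $B\ge0$, it follows that
\begin{equation}\label{eq:sum}
\sum_{\text{blocks opened in }[u,v)}\gamma^t\min\{\sigma,(1-\gamma^k)B\}\le\sigma+B(\gamma^u-\gamma^v).
\end{equation}

Drop the superscript $j$ and put $D_t=(V_{n_t}-V^*)(s_t)$. Because $n_{t+1}=k_t-1$ is $\F_t$-measurable, \eqref{eq:rec} gives
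\[
c_t-g_t=D_t-\gamma\,\E[D_{t+1}\mid\F_t]-\xi_{k_t}(s_t,a_t).
\]
The event $\{u\le t<v\}$ lies in $\F_t$, and all terms are bounded. In conditional expectation, the discounted $D$-terms therefore telescope to $\gamma^uD_u-\gamma^vD_v$. By Lemma~\ref{lem:block}(b), this is at most $\sigma$ in absolute value.

For the $\xi$-terms we use Lemma~\ref{lem:block}(c). A block opened before $u$ and still running contributes at most $\sigma/2$. By \eqref{eq:sum}, the other blocks contribute at most $\frac12[\sigma+L(\gamma^u-\gamma^v)]$. This proves \eqref{eq:cal}.

Next, decompose the charge as
\[
c_t=\big[V_{k_t}(s_t)-Q_{k_t}(s_t,a_t)\big]+\mathbf 1\{n_t=0\}\,(\hat V-V_{k_t})(s_t).
\]
The bracket is nonnegative, and it vanishes when the recommendation is followed. By Lemma~\ref{lem:block}(a) and \eqref{eq:sum}, the discounted sum of the last terms is at most $\sigma+B_j(\gamma^u-\gamma^v)$ in absolute value. This proves \eqref{eq:low}. Combined with \eqref{eq:cal}, it also proves \eqref{eq:follow}.
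\end{proof}

The next lemma is a variant of Khas'minskii's exponential bound for nonnegative additive functionals~\cite{khas}. Its proof uses Ville's inequality: a nonnegative supermartingale $G$ satisfies $\Pr(\sup_tG_t\ge x)\le\E G_0/x$ for $x>0$.

\begin{lemma}[Concentration]\label{lem:tail}
Let $(y_t)$ be a bounded adapted sequence and $(w_t)$ a bounded, nonnegative, deterministic sequence. Suppose that for every integer $u\ge0$ and every bounded stopping time $v\ge u$,
\[
\sum_{t=u}^{v-1}(y_t+w_t)\ge-\sigma,\qquad
\E\Big[\sum_{t=u}^{v-1}(y_t-2w_t)\,\Big|\,\F_u\Big]\le5\sigma.
\]
Then for $\delta\in(0,1]$ and $b\ge0$,
\[
\Pr\Big(\exists v:\ \sum_{t<v}\big(y_t-(2+\delta)w_t\big)>b\Big)\le\frac43\exp\Big(-\frac{\delta b}{24\sigma}\Big).
\]
\end{lemma}
\begin{proof}
Define
\[
Y_v=\sum_{t<v}(y_t+w_t),\qquad W_v=\sum_{t<v}w_t,\qquad X_v=\max_{0\le t\le v}Y_t.
\]
The first hypothesis gives $Y_v\le X_v\le Y_v+\sigma$. The increment $x_t=X_{t+1}-X_t$ is nonnegative and $\F_t$-measurable.

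Fix $n$. Set $Z_n=0$ and, going backwards,
\[
Z_t=\max\big\{0,\ x_t-3w_t+\E[Z_{t+1}\mid\F_t]\big\}.
\]
For $u\le n$, let $v$ be the first time $t\ge u$ with $Z_t=0$. Unrolling the recursion and using the second hypothesis,
\[
Z_u=\E\big[X_v-X_u-3(W_v-W_u)\mid\F_u\big]\le\sigma+\E\big[Y_v-Y_u-3(W_v-W_u)\mid\F_u\big]\le6\sigma.
\]
Put $\alpha=18\sigma/\delta$ and $\beta=\alpha+6\sigma$, so that $\alpha\le\alpha+Z_t\le\beta$. Using $1+z\le e^z$,
\[
\E[\alpha+Z_{t+1}\mid\F_t]\le\alpha+Z_t-x_t+3w_t\le(\alpha+Z_t)\exp\Big(-\frac{x_t}{\beta}+\frac{3w_t}{\alpha}\Big).
\]
Thus $G_t=(\alpha+Z_t)\exp(X_t/\beta-3W_t/\alpha)$ is a nonnegative supermartingale for $t\le n$, and $G_0\le\beta$.

Suppose the event in the lemma occurs at some $v\le n$. Then $X_v\ge Y_v>b+(3+\delta)W_v$. Since $3\beta/\alpha=3+\delta$, this gives $G_v\ge\alpha e^{b/\beta}$. By Ville's inequality, the probability of this is at most $(\beta/\alpha)e^{-b/\beta}$. Now use $\beta/\alpha\le4/3$ and $\beta\le24\sigma/\delta$, and let $n\to\infty$.
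\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\tau_i$ be the first time at which a planner with index at least $i$ receives control, with $\tau_i=\infty$ if this never happens. These are stopping times. The executed recommendations of planner $i$ occupy the interval $[\tau_i,\tau_{i+1})$, which may be empty.

Inequality \eqref{eq:res} holds at every state, so the first planner to receive control has tolerance at most $\sigma\le B_p$. Hence a planner $i+1>p$ can receive control only through a rejection of planner $i$. We split the sum \eqref{eq:pd} into three parts.

\textbf{Before planner $p$:} During the opening phase, planner $p$ uses blocks of length one and its charges are zero. Every executed action of a planner $i<p$ passes the test \eqref{eq:test} with $j=p$. Moreover,
\[
\sum_{i<p}\delta^2\sqrt{B_iB_p}=\delta^2B_p\sum_{m\ge1}(1+\delta)^{-m}=\delta B_p.
\]
On every trajectory, therefore,
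\[
\sum_{t<\tau_p}\gamma^tc^p_t\le(2+\delta)B_p(1-\gamma^{\tau_p})+\delta B_p.
\]
By \eqref{eq:cal},
\[
\E\sum_{t<\tau_p}\gamma^tg_t\le2\sigma+\delta B_p+\Big((2+\delta)B_p+\frac L2\Big)\E[1-\gamma^{\tau_p}].
\]

\textbf{Planner $p$:} By \eqref{eq:follow}, the interval $[\tau_p,\tau_{p+1})$ contributes at most $3\sigma+(B_p+L/2)\,\E\gamma^{\tau_p}$. Adding the previous bound gives
\begin{equation}\label{eq:early}
\E\sum_{t<\tau_{p+1}}\gamma^tg_t\le5\sigma+2(1+\delta)B_p+\frac L2\le5\sigma+\Big(2(1+\delta)^3+\frac12\Big)L.
\end{equation}

\textbf{After planner $p$:} Fix $i\ge p$ and condition on the state history up to $\tau_i=\tau<\infty$. Consider the auxiliary policy that follows planner $i$ forever from time $\tau$. It agrees with SALT until planner $i$ is rejected. It therefore suffices to bound the probability that \eqref{eq:test} ever fails along the auxiliary trajectory.

For $j>i$ and $t\ge\tau$, let $y_t=\gamma^tc^j_t$ and $w_t=B_j(1-\gamma)\gamma^t$. Inequality \eqref{eq:low} is the first hypothesis of Lemma~\ref{lem:tail}. For the second, add \eqref{eq:follow} for planner $i$ to \eqref{eq:cal} for planner $j$, and use $B_i+L\le2B_j$. Apply the lemma with $b=\delta^2\sqrt{B_iB_j}$ and take a union bound over $j=i+m$:
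\[
\Pr(\tau_{i+1}<\infty)\le\frac43\sum_{m\ge1}\exp\Big(-\frac{\delta^3(1+\delta)^mB_i}{24\sigma}\Big).
\]
Given that planner $i+1$ receives control, \eqref{eq:follow} bounds its expected contribution by $3\sigma+B_{i+1}+L/2\le\frac{15}2B_i$. Also, for every $x>0$,
\[
\sum_{i\in\mathbb Z}B_ie^{-B_i/x}\le\frac{1}{1-(1+\delta)^{-2}}\sum_{i\in\mathbb Z}\int_{B_{i-1}}^{B_i}e^{-z/x}\,dz\le\frac{4x}{3\delta}.
\]
Combining these three estimates,
\begin{equation}\label{eq:late}
\E\sum_{t\ge\tau_{p+1}}\gamma^tg_t\le10\sum_{m\ge1}\frac{4}{3\delta}\cdot\frac{24\sigma}{\delta^3(1+\delta)^m}=\frac{320\,\sigma}{\delta^5}.
\end{equation}

\textbf{Combining the parts:} Add \eqref{eq:early} and \eqref{eq:late}, and use \eqref{eq:L}. The resulting coefficient of $\sigma$ is at most $(5+16.5+320)/\delta^5\le350/\delta^5$. This proves \eqref{eq:main}.

For \eqref{eq:oracle}, let $h(s)$ minimize $\ell_h(s)$, and note that for $h\le H$,
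\[
C_h(s)+\epsilon_h(s)\le\frac{1-\gamma^H}{2\gamma^H}\,\ell_h(s).
\]
If $\gamma^H\ge1/2$, the fraction is at most $1/2$, so $\delta=1$ gives $c\le16.5+350<370$. If $H(1-\gamma)=\delta^6\le1/2$, the fraction is at most $\delta^6$, so $c\le2(1+\delta)^3+\frac12+700\delta$.
\end{proof}

\subsection{The minimax loss under Wasserstein error}\label{ap:minimax}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
The upper bound is Lemma~\ref{lem:fixed}. For the lower bound we build a machine replacement problem. At each step a hidden action prevents wear. A controller that cannot find this action must choose between accumulating wear and paying for repairs.

\textbf{The instance:} Fix integers $N$ and $A$. Set $v_N=0$ and, for $t<N$,
\[
v_t=\min\{L_v,\ L_r+\gamma Kv_{t+1}\},\qquad
\rho_t=\frac{v_t}{L_r+\gamma Kv_{t+1}}\in[0,1].
\]
A state is a triple $(t,x,y)$ of a time, a wear $x\ge0$ and a debt $y\ge0$. An action consists of \emph{keep} or \emph{repair}, together with a guess in $\{1,\dots,A\}$. For $t<N$, the rewards and transitions are
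\[
\begin{array}{lll}
&\text{reward}&\text{next state}\\[2pt]
\text{keep}&-L_r(x+\rho_ty)&(t+1,\ Kx+\zeta,\ \rho_tKy)\\[2pt]
\text{repair}\quad&-2\epsilon_v-\rho_tL_r(x+y)\quad&(t+1,\ \zeta,\ \rho_tK(x+y)).
\end{array}
\]
The one exception is that every transition into time $N$ leads to $(N,0,0)$, which is absorbing with reward zero.

The model uses $\zeta=\epsilon_m$. The true kernel depends on secrets $\theta_0,\dots,\theta_{N-1}\in\{1,\dots,A\}$. It uses $\zeta=0$ if the guess equals $\theta_t$, and $\zeta=2\epsilon_m$ otherwise. The state space is the finite set reachable from $(0,0,0)$ with $\zeta\in\{0,\epsilon_m,2\epsilon_m\}$. Put
\[
F(t,x,y)=-v_t(x+y),\qquad \hat V=F-\epsilon_v.
\]

\textbf{Regularity:} Two states with the same time are at distance $|x-x'|+|y-y'|$. States with times $t\ne t'$ are at distance $D\kappa^{\min(t,t')}$, where $\kappa=\min(K,1)$. This is a metric once $D\kappa^N$ exceeds all distances between states with equal times.

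At equal times, the table shows that the rewards are $L_r$-Lipschitz and the model is $K$-Lipschitz. Also $\hat V$ is $L_v$-Lipschitz, because $v_t\le L_v$. At times $t<t'$, the successors are at distance at most $D\kappa^{t+1}\le K\cdot D\kappa^t$. The conditions on $r$ and $\hat V$ across different times hold for large $D$; if $L_v=0$, then $\hat V$ is constant. Finally, true and predicted successors are at distance at most $\epsilon_m$.

\textbf{Value error:} Define the cost of a transition $s\to s'$ as $F(s)-r(s,a)-\gamma F(s')$. Since $v_t=\rho_t(L_r+\gamma Kv_{t+1})$, the debt cancels, and the cost is
\begin{equation}\label{eq:cost}
\text{keep: }\ (L_r+\gamma Kv_{t+1}-v_t)\,x+\gamma v_{t+1}\zeta,\qquad
\text{repair: }\ 2\epsilon_v+\gamma v_{t+1}\zeta.
\end{equation}
These costs are nonnegative. The return from $s$ is $F(s)$ minus the discounted cost, so $V^*\le F$. Repairing once and then keeping, always with the correct guess, gives $V^*\ge F-2\epsilon_v$. Hence $|\hat V-V^*|\le\epsilon_v$, and Assumption~\ref{as:lip} holds.

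From $(0,0,0)$, keeping with correct guesses costs nothing. The loss of a controller from that state is therefore its expected discounted cost.

\textbf{The cost of wrong guesses:} Fix $n$ and let $N\to\infty$. For each fixed $t$, the number $v_t$ increases to a fixed point of $v\mapsto\min\{L_v,L_r+\gamma Kv\}$. A fixed point below $L_v$ would force $\gamma K<1$ and $L_r/(1-\gamma K)<L_v$, contrary to $\Delta\ge0$. So $v_t\to L_v$. With a wrong guess, the costs \eqref{eq:cost} tend to
\[
\text{keep: }\ \Delta x+2\gamma L_v\epsilon_m,\qquad
\text{repair: }\ 2\epsilon_v+2\gamma L_v\epsilon_m.
\]

Consider the first $n$ steps with these limiting costs, all guesses being wrong. A repair at time $0$ only adds its fee, so we may assume there is none. Add a fictitious fee $2\epsilon_v$ at time $n$, and cut $[0,n)$ into intervals at the repair times.

In an interval $[u,u+h)$, the wear at time $u+i$ is $2\epsilon_m\sum_{l<i}K^l$ for $1\le i<h$. Assign to the interval the fee paid at time $u+h$. By \eqref{eq:C}, its discounted cost is
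\[
\gamma^u(2C_h+2\gamma^h\epsilon_v)=(\gamma^u-\gamma^{u+h})\,\ell_h\ge(\gamma^u-\gamma^{u+h})\,\ell^*.
\]
Sum over the intervals and remove the fictitious fee. There are only $2^n$ keep/repair patterns, so each of them has actual cost at least $(1-\gamma^n)\ell^*-2\gamma^n\epsilon_v-o(1)$ as $N\to\infty$, uniformly in $A$.

\textbf{Hiding the secrets:} Draw the secrets independently and uniformly. The information given to the controller does not depend on them, and its history before acting at time $t$ is independent of $\theta_t$. So the first $n$ guesses are all wrong with probability at least $1-n/A$. Since costs are nonnegative, some choice of secrets gives a loss of at least
\[
(1-n/A)\big[(1-\gamma^n)\ell^*-2\gamma^n\epsilon_v-o(1)\big].
\]
Let $N,A\to\infty$, and then let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
As $\gamma\to1$, we have $\Delta\to\Delta_1=L_r+(K-1)L_v>0$. By \eqref{eq:C},
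\[
(1-\gamma)\ell_h\to\lambda_h=2L_v\epsilon_m+\frac{2\Delta_1\epsilon_m}{h}\sum_{i<h}\sum_{l<i}K^l+\frac{2\epsilon_v}{h}.
\]
The model term $2(1-\gamma)C_h/(1-\gamma^h)$ is nondecreasing in $h$, by the averaging argument in Lemma~\ref{lem:block}. Its limit as $\gamma\to1$ is unbounded in $h$. For $\gamma$ near one, the minimizing horizons therefore lie in a fixed finite set, and $\lambda=\min_h\lambda_h$.

For $K=1$, we have $\lambda_h=2L_v\epsilon_m+L_r\epsilon_m(h-1)+2\epsilon_v/h$. Minimizing over $h$ gives the first rate.

For $K>1$, let $m=\log_K(1/\epsilon_m)$. The double sum is $\Theta(K^h)$ for $h\ge2$. The choice $h=\lfloor m-\sqrt m\rfloor$ gives $\lambda_h=(2\epsilon_v+o(1))/m$. Every $h\le m+\sqrt m$ has $\lambda_h\ge2\epsilon_v/(m+\sqrt m)$. For all larger $h$, the model term is $\Omega(K^{\sqrt m}/m)$ by monotonicity. Hence $\lambda\sim2\epsilon_v/m$, which is the second rate.
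\end{proof}

\section{Algorithm Details}\label{ap:alg}

\begin{algorithm}[h]
\caption{$\salt_\delta$}
\begin{algorithmic}[1]
\State Set $n^j_0=0$ for all $j$, and leave $i$ undefined.
\For{$t=0,1,2,\dots$}
\State Compute $Q_k(s_t,\cdot)$ and $V_k(s_t)$ for $k\le H$.
\State For each $j$, determine $k^j_t$ from $n^j_t$ and \eqref{eq:adequate}.
\If{$i$ is undefined and $V_1(s_t)\ne\hat V(s_t)$}
\State $i\gets\max\{j:B_j\le|V_1(s_t)-\hat V(s_t)|\}$, \ $\tau\gets t$
\EndIf
\If{$i$ is undefined}
\State $a_t\gets\pi_1(s_t)$
\Else
\While{$a=\pi_{k^i_t}(s_t)$ fails \eqref{eq:test} for some $j>i$}
\State $i\gets i+1$, \ $\tau\gets t$
\EndWhile
\State $a_t\gets\pi_{k^i_t}(s_t)$
\EndIf
\State Execute $a_t$, record the charges \eqref{eq:charge}, and set $n^j_{t+1}=k^j_t-1$.
\EndFor
\end{algorithmic}
\end{algorithm}

Only finitely many planners need to be stored. During the opening phase they all coincide. Afterwards, those below the current index are never used again. All planners with $(1-\gamma)B_j\ge\max_{u\le t}|V_1(s_u)-\hat V(s_u)|$ have used depth one throughout and have identical charges. Among these, only the smallest index $j>i$ needs to be tested.

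\end{document}
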